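# Monte Carlo in polylogarithmic time for high excursions of Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing, with relative error $\varepsilon$, the probability that a Gaussian random field exceeds a level $b$. On a grid of about $N^d$ points we do this in time polynomial in $\log N$, $b$ and $1/\varepsilon$. The covariance need only be Hölder continuous under translations and, in a scale invariant sense, away from the diagonal. The method applies to all Hölder fields on a cube, to all isotropic fields in dimension $d\ge2$, and to the planar discrete Gaussian free field. It gives fully polynomial approximation for such fields even when their modulus of continuity is only logarithmic. For isotropic Hölder fields the cost is polynomial in $\log b$. We prove that a power of $\log b$ is necessary for that class, and that a power of $b$ is necessary if isotropy is weakened to homogeneity.

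## 1. Introduction

Let $f$ be a Gaussian random field on $T=[0,1]^d$, and let $T_N=T\cap N^{-1}\mathbb Z^d$. We wish to compute
$$
w(b)=P\Big(\sup_{t\in T}f(t)>b\Big),\qquad w_N(b)=P\Big(\max_{t\in T_N}f(t)>b\Big)
$$
with relative error $\varepsilon$. Crude Monte Carlo needs about $1/w(b)$ replications, a number exponential in $b^2$.

Adler, Blanchet and Liu [1] removed this obstacle for fields with Hölder continuous mean and covariance. They replace $T$ by polynomially many points and condition the field to be high at a randomly chosen one. The cost is polynomial in $b$ and $1/\varepsilon$.

A second obstacle remains. The cost is a power of the number of points, and that number is dictated by the field. It is at least $b^{d-o(1)}$ even for smooth homogeneous fields [1, Theorem 7.4]. For fractional Brownian motion it is exponential in the reciprocal of the Hurst index, even when no rare event is involved [5]. For fields with a logarithmic modulus of continuity it exceeds every power of $b$.

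Li and Liu [16] obtain a cost independent of $b$ by sampling mainly near the conditioned point. They assume a regularly varying expansion of the correlation with index $\alpha>0$, so that a high excursion has one known length scale, and they use more than $\varepsilon^{-2d/\alpha}$ points. When many length scales contribute to the maximum, as for log-correlated fields, we know of no earlier guarantee with a cost below a power of the number of points.

We show that the number of points can be replaced by its logarithm. This has four consequences.

- Fully polynomial approximation extends beyond Hölder fields, to the classical logarithmic condition for sample continuity.
- For every isotropic Hölder field with $d\ge2$, the cost falls from a power of $b$ to a power of $\log b$. No local expansion of the covariance is assumed, and the power does not depend on the Hölder exponent. Lower bounds show that some power of $\log b$ is needed, and that homogeneity alone does not suffice.
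- The law of the maximum of the free field on an $n\times n$ box can be computed in time polynomial in $\log n$ and $1/\varepsilon$.
- Pickands' constant $H_\alpha$ can be computed in time polynomial in $1/\alpha$ and $1/\varepsilon$.

The proof has two parts. First, we replace the field by a hierarchical one with $O(\log N)$ layers. Decomposing by scale and deleting strips around subcubes is standard in the theory of the free field [6, 7], and the random shift of the cubes is borrowed from geometric algorithms [3]. Second, at each scale we store a small weighted sample of vectors of local maxima. This is a form of population dynamics [18], for which Wasserstein bounds are known [19]. Such bounds do not suffice here, because the subcube that carries the maximum is exponentially atypical. Instead we use the importance sampler of [1, 13] to preserve all exceedance probabilities in relative terms, and show that such errors do not grow from one scale to the next. A different use of importance sampling for maxima on trees appears in [4].

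Our results concern complexity. The exponents are large and have not been optimized, and we report no numerical experiments. We treat tail probabilities, and hence the conditional law of the overshoot, but not general functionals of the conditioned path.

Section 2 fixes the model of computation and Section 3 states the results. Section 4 describes the importance sampling step, and Section 5 applies it to hierarchical fields. Section 6 treats general fields. Section 7 treats homogeneous fields and proves the lower bounds. Section 8 contains two examples.

## 2. The model of computation

Write $\mu(t)=Ef(t)$, $\mathcal C(s,t)=\operatorname{Cov}(f(s),f(t))$ and $\sigma^2(t)=\mathcal C(t,t)$. Let $\Phi$ be the standard normal distribution function, $\varphi=\Phi'$ and $\Psi=1-\Phi$.

We count operations in the manner of [1]. One unit is charged for an arithmetic operation, a comparison, a uniform random variable, or an evaluation of $\exp$, $\log$, $\Phi$, $\Phi^{-1}$, $\mu$ or $\mathcal C$. An algorithm is told the constants in the regularity conditions. It learns everything else about the field by evaluating $\mu$ and $\mathcal C$.

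**Definition 2.1.** For $\varepsilon\in(0,1)$, an *$\varepsilon$-estimate* of $w$ is a random variable $\widehat w$ with $P(|\widehat w-w|\le\varepsilon w)\ge3/4$. A *fully polynomial randomized approximation scheme* (FPRAS) for $w(b)$ produces an $\varepsilon$-estimate at a cost polynomial in $1/\varepsilon$ and $|\log w(b)|$ as $b\to\infty$.

The median of $O(\log(1/\delta))$ independent runs raises the confidence to $1-\delta$.

Throughout, $|t|$ is the maximum norm and $\|t\|$ the Euclidean norm. In an exponent, $c$ is an absolute constant. Constants $C$ may change from line to line. We use Dudley's entropy bound and the Borell–TIS inequality [2]. By the latter, the supremum of a continuous centered Gaussian field with variances at most $v$ is sub-Gaussian about its mean with variance proxy $v$.

## 3. Main results

Fix $\kappa\ge2$ and $\theta\in(0,1]$, and let $f$ be defined on $T^+=[-1/\kappa,1+1/\kappa]^d$. Consider the following conditions.

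**(A1)** $|\mu(t)|\le\kappa$ and $1/\kappa\le\sigma(t)\le1$.

**(A2)** For $s\ne t$,
$$|\mathcal C(s,t)-\mathcal C(s',t)|\le\kappa\big(|s-s'|/|s-t|\big)^\theta .$$

**(A3)** $|\mu(s+u)-\mu(s)|+|\mathcal C(s+u,t+u)-\mathcal C(s,t)|\le\kappa|u|^\theta$.

These conditions impose no modulus of continuity on $f$. For example, independent standard normal variables satisfy them. The Hölder fields of [1] on a cube satisfy them after normalization and extension by nearest point projection. So does $\mu+\sigma X$ when $\mu$ and $\sigma\in(0,1]$ are Hölder and $X$ satisfies (B1) and (B2) below.

In the upper bounds of this section, implied constants depend only on $d$ and $\theta$.

**Theorem 3.1.** *Suppose that (A1)–(A3) hold at the points of $T^+\cap N^{-1}\mathbb Z^d$. For every real $b$, Algorithm 6.3 gives an $\varepsilon$-estimate of $w_N(b)$ at cost*
$$O\Big(\big[\kappa(2+|b|+\log N)/\varepsilon\big]^{cd/\theta}\Big).$$

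Exponentially fine grids are therefore affordable, and we can pass to the continuum under a very weak condition.

**(A4)** $f$ is continuous, and for some $H,v>0$ and all $0<|s-t|\le1/2$,
$$\operatorname{Var}(f(s)-f(t))\le H\,\big|\log|s-t|\big|^{-1-v}.$$

**Theorem 3.2.** *Under (A1)–(A4) there is a FPRAS for $w(b)$.*

The bound in (A4) is the classical sufficient condition for continuity, and it is nearly necessary for homogeneous fields [2, Sections 1.4–1.5]. Suppose it is sharp for a centered homogeneous field of unit variance. Bonferroni's inequality on grids of mesh $b^{-k}$, for each fixed $k$, then shows that $w(b)/\Psi(b)$ grows faster than any power of $b$. So no set of polynomially many points captures a fixed fraction of $w(b)$.

For homogeneous fields the level can be removed from the bound in Theorem 3.1.

**(B1)** $f$ is a centered field on $\mathbb R^d$ with $\mathcal C(s,t)=1-\gamma(s-t)$, where $\gamma$ is continuous and $\gamma(0)=0$.

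**(B2)** For $t\ne0$,
$$|\gamma(s)-\gamma(t)|\le\kappa\big(|s-t|/|t|\big)^\theta\max(\gamma(s),\gamma(t)).$$

If $d\ge2$ and $f$ is isotropic, meaning that $\gamma(t)$ depends only on $\|t\|$, then (B2) holds automatically, with $\theta=1/2$ and $\kappa=6d^{1/4}$. See Proposition 7.1.

**Theorem 3.3.** *Assume (B1) and (B2), and let $b\ge0$.*

*(i) An $\varepsilon$-estimate of $w_N(b)$ can be computed at cost $O([\kappa(2+\log N)/\varepsilon]^{cd/\theta})$, uniformly in $b$.*

*(ii) If $\gamma(t)\le H|t|^\beta$ with $H\ge1$ and $\beta\in(0,2]$, an $\varepsilon$-estimate of $w(b)$ can be computed at cost*
$$O\bigg(\Big[\frac{\kappa\log(H(2+b))}{\beta\varepsilon}\Big]^{cd/\theta}\bigg).$$

Condition (B2) is invariant under dilation. Hence the cost is also polylogarithmic in the side of the cube, with no mixing assumption.

**Theorem 3.4.** *Fix $d\ge1$, $\beta\in(0,2]$ and $\varepsilon=2^{-d-3}$. Let $\mathcal F$ be the class of fields satisfying (B1) with $\gamma(t)\le|t|^\beta$. There is $c_0=c_0(d,\beta)>0$ such that the following hold for all large $b$.*

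*(i) An algorithm that gives an $\varepsilon$-estimate of $w(b)$ for every isotropic field in $\mathcal F$ makes, on one of them, at least $c_0(\log b)^{1/5}$ covariance evaluations in expectation.*

*(ii) An algorithm that does so for every field in $\mathcal F$ makes, on one of them, at least $c_0(b/\log b)^{2d/\beta}$ covariance evaluations in expectation.*

Thus, for $d\ge2$ and small fixed $\varepsilon$, the worst case complexity is $(\log b)^{\Theta(1)}$ for isotropic Hölder fields and $b^{\Theta(1)}$ for homogeneous ones.

## 4. Importance sampling for all thresholds at once

For a random vector $X$ in $\mathbb Z^D$, define
$$q_X(x)=P(X_i\ge x_i\text{ for some }i),\qquad x\in(\mathbb Z\cup\{\infty\})^D.$$
Call $X$ and $X'$ *$\eta$-close* if $e^{-\eta}q_X(x)\le q_{X'}(x)\le e^\eta q_X(x)$ for all $x$. We show that a bounded vector is close to one with small support.

Suppose that $|X_i|\le m$ for all $i$, where $m$ is an integer. Let $I$ be the set of pairs $(i,u)$ of integers with $|u|\le m$ and $p_{iu}=P(X_i\ge u)>0$. Define the mixture $Q$ and its likelihood ratio $L$ by
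$$
Q=\frac1{\#I}\sum_{(i,u)\in I}P(X\in\cdot\mid X_i\ge u),\qquad
L(z)=\frac{\#I}{\sum_{(i,u)\in I}\mathbf 1(z_i\ge u)/p_{iu}}. \tag{4.1}
$$
The pairs $(i,-m)$ belong to $I$, so $Q$ is equivalent to the law of $X$. Draw $Z^1,\dots,Z^n$ independently from $Q$. Let $\widehat X$ take the value $Z^j$ with probability proportional to $L(Z^j)$.

The next argument is an instance of sensitivity sampling [14].

**Lemma 4.1.** *Let $0<\eta\le1/2$ and*
$$n\ge3D(2m+1)\eta^{-2}\log\big(2(2m+2)^D/\eta\big).$$
*With probability at least $1-\eta$, the sample is such that $\widehat X$ and $X$ are $3\eta$-close.*

*Proof.* It suffices to consider $x\in\{-m,\dots,m+1\}^D$. Let $A_x=\{z:z_i\ge x_i\text{ for some }i\}$. If $q_X(x)=0$, no sample falls in $A_x$.

Otherwise, let $z\in A_x$ be in the support of $X$. Then $z_i\ge x_i$ for some $(i,x_i)\in I$, and so
$$L(z)\le\#I\,p_{i,x_i}\le\#I\,q_X(x).$$
Hence the variables $L(Z^j)\mathbf 1_{A_x}(Z^j)/q_X(x)$ have mean one and lie in $[0,D(2m+1)]$. By Chernoff's inequality and a union bound, with probability at least $1-\eta$ their average is within $\eta$ of one for every such $x$.

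The choice $x=(-m,\dots,-m)$ controls the normalizing sum. Finally, $(1+\eta)/(1-\eta)\le e^{3\eta}$. ∎

## 5. The basic strategy: Hierarchical fields

The following structure can describe a maximum over exponentially many dependent variables.

**Definition 5.1.** A *recursive scheme of size $\nu$* is a list $X^1,X^2,\dots$ of at most $\nu$ random vectors, each of dimension at most $\nu$. Each vector is given either by $X_i=Y_i$ or by
$$X_i=Y_i+\max_{j\in J(i)}X^{(l(i))}_j. \tag{5.1}$$
Here $Y_i$ is $\lfloor G_i\rfloor$ truncated to $[-a,a]$, where $a\le\nu$ is an integer and $G$ is a nondegenerate Gaussian vector. The $X^{(l)}$ are at most $\nu$ copies of earlier vectors in the list, independent of each other and of $G$. The law of $G$, the indices $l(i)$ and the nonempty sets $J(i)$ are part of the description.

All coordinates are bounded by $\nu^2$. The key fact is that (5.1) does not amplify relative errors, however many copies it uses.

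**Lemma 5.2.** *If each copy in (5.1) is replaced by an $\eta$-close vector, with independence retained, then the resulting vector is $\eta$-close to $X$.*

*Proof.* Fix $x$ and condition on $Y$. Put
$$y^{(l)}_j=\min\{x_i-Y_i:\ l(i)=l,\ j\in J(i)\},$$
with $\min\varnothing=\infty$. Some $X_i$ is at least $x_i$ exactly when some $X_j^{(l)}$ is at least $y_j^{(l)}$. The conditional probability of this event is
$$u(q)=1-\prod_l(1-q_l),\qquad q_l=q_{X^{(l)}}(y^{(l)}).$$

The function $u$ is nondecreasing, and $u(sq)\ge s\,u(q)$ for $s\in[0,1]$. To see this, take independent events with probabilities $q_l$ and retain each one that occurs with probability $s$. If any occurs, the first is retained with probability $s$.

Apply this with $s=e^{-\eta}$, in both directions, and average over $Y$. ∎

**Algorithm 5.3.** Given a scheme and $\eta\le1/2$, treat $X^1,X^2,\dots$ in order.

STEP (1). Define $\overline X^k$ by the formula for $X^k$, with each copy drawn from the corresponding stored law.

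STEP (2). Apply Section 4 to $\overline X^k$, with $m=\nu^2$ and the least $n$ allowed by Lemma 4.1. Store the law of the resulting vector $\widehat X^k$.

**Proposition 5.4.** *Algorithm 5.3 has cost $O((\nu/\eta)^c)$. With probability at least $1-\nu\eta$, every $\widehat X^k$ is $3\nu\eta$-close to $X^k$.*

*Proof.* Apply Lemma 4.1 at each step, conditionally on the earlier steps. If all these applications succeed, Lemma 5.2 and induction show that $\widehat X^k$ is $3k\eta$-close to $X^k$. The same induction shows that its coordinates are bounded by $k\nu$.

It remains to implement (4.1). The event $\{\overline X^k_i\ge u\}$ involves only $G_i$ and the copy $l(i)$. For each of the at most $n$ atoms of that copy, it restricts $G_i$ to a half-line, possibly empty or full. So $p_{iu}$ is a sum of at most $n$ explicit terms.

To sample given the event, choose an atom in proportion to its term and draw $G_i$ from the truncated normal law. Then draw the rest of $G$ given $G_i$, and draw the other copies unconditionally. All of this has polynomial cost. ∎

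## 6. A FPRAS beyond Hölder continuity

Assume (A1)–(A3), and set
$$
\Lambda=\Big\lceil\frac{100\,d\kappa(2+|b|+\log N)}{\varepsilon}\Big\rceil,\qquad r=\Big\lceil\frac{22}\theta\log_2\Lambda\Big\rceil,
$$
$$
K=\max(0,\lfloor\log_2N\rfloor-3r),\qquad D=2^{5rd}.
$$
Then $2^{-r}\le2^{-r\theta}\le\Lambda^{-22}$, $K+1\le\Lambda$, $\#T_N\le e^\Lambda$ and $D\le\Lambda^{cd/\theta}$.

Until Section 6.5 we dilate space by $N$, so that $T_N$ becomes $V=\{0,\dots,N\}^d$. Condition (A2) is unchanged, and the bound in (A3) becomes $\kappa(|u|/N)^\theta$. The mean and covariance will be used only at lattice points within distance $N2^{-r}\le N/\kappa$ of $V$.

### 6.1. A decomposition into layers

Let $f_k(t)$ be the average of $f$ over $t+\{0,\dots,2^k-1\}^d$, and let $\mathcal C_k$ be its covariance. Thus $\mathcal C_0=\mathcal C$. For $k<K$ define
$$\mathcal D_k(s,t)=2^{-d}\sum_{e\in\{0,1\}^d}\mathcal C_k(s+2^ke,\,t+2^ke)-\mathcal C_{k+1}(s,t).$$

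**Lemma 6.1.** *The kernel $\mathcal D_k$ is nonnegative definite, and $\mathcal D_k(t,t)\le1$. Moreover:*

*(i) $|\mathcal C_k-\mathcal C_{k+1}-\mathcal D_k|\le\kappa2^{-r\theta}$.*

*(ii) Moving one argument by $u$ changes $\mathcal D_k$ by at most $3d|u|2^{-k}$. The same holds for $\mathcal C_k$, for $k\le K$.*

*(iii) If $|s-t|\ge2^{k+r}$, then $|\mathcal D_k(s,t)|\le2\kappa2^{-r\theta}$.*

*(iv) Moving both arguments by $u$, where $|u|\le N2^{-r}$, changes $\mathcal D_k$ by at most $2\kappa2^{-r\theta}$.*

*Proof.* The variable $f_{k+1}(t)$ is the average over $e$ of $f_k(t+2^ke)$. So $\mathcal D_k$ is the average over $e$ of the covariances of the fields $f_k(\cdot+2^ke)-f_{k+1}(\cdot)$, and is nonnegative definite. The bound on the diagonal follows from the definition and $\sigma\le1$.

Parts (i) and (iv) follow from (A3). Two cubes of side $2^k$ that differ by a translation $u$ have a symmetric difference of relative size at most $2d|u|2^{-k}$. Since $|\mathcal C|\le1$, this gives (ii).

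For (iii), write
$$\mathcal D_k(s,t)=2^{-2d}\sum_{e,e'}\big[\mathcal C_k(s+2^ke,t+2^ke)-\mathcal C_k(s+2^ke',t+2^ke)\big].$$
This is an average of differences $\mathcal C(x,y)-\mathcal C(x',y)$ with $|x-x'|\le2^k$ and $|x-y|\ge2^{k+r-1}$. Now apply (A2). ∎

### 6.2. The algorithm and its analysis

Draw $U$ uniformly from $\{0,\dots,2^{K+2r}-1\}^d$. A *$j$-cube* is a set $U+2^jz+\{0,\dots,2^j-1\}^d$ with $z\in\mathbb Z^d$. Its *corner* is $U+2^jz$. We use the following terms.

- For $k\le K$, the *pixels* of stage $k$ are the $\max(k-r,0)$-cubes.
- For $k<K$, the *windows* of stage $k$ are the $(k+2r)$-cubes. Stage $K$ has the single window $\mathbb Z^d$.
- If $K\ge1$, the *blocks* are the windows of stage $K-1$ that meet $V$.
- A point is *safe at stage $k$* if all lattice points within distance $2^{k+r}$ of it lie in its window of stage $k$.

The points safe at stage $k$ form a union of pixels of that stage. Let $S$ be the set of points of $V$ that are safe at every stage.

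Since $N<2^{K+3r+1}$, there are at most $D$ blocks, and at most $D$ pixels of stage $K$ meet $V$. A window of stage $k<K$ contains at most $D$ pixels of that stage. A block has side at most $N2^{-r-1}$.

For a block $B$ and $k<K$, consider the window of stage $k$ that has the same corner as $B$. Let $\Sigma_{B,k}$ be the matrix of $\mathcal D_k$ at the corners of its pixels. Let $\Sigma_K$ be the matrix of $\mathcal C_K$ at the corners of the pixels of stage $K$ that meet $V$.

Each entry of these matrices is the mean of a bounded variable that can be sampled with two evaluations of $\mathcal C$. By Hoeffding's inequality, $\Lambda^{cd/\theta}$ operations give symmetric estimates of all the matrices with entrywise error at most $\Lambda^{-22}/D$, with probability at least $1-1/\Lambda$. Add $2\Lambda^{-22}$ to each diagonal entry. On that event the resulting matrices $\widehat\Sigma_{B,k}$ and $\widehat\Sigma_K$ are positive definite and have entrywise error at most $3\Lambda^{-22}$.

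Given $U$ and these matrices, define independent Gaussian fields $Y_0,\dots,Y_K$, with $Y_k$ constant on the pixels of stage $k$.

- For $k<K$, the field $Y_k$ is centered and is independent on distinct windows of stage $k$. On each such window inside $B$, its pixel values have covariance $\widehat\Sigma_{B,k}$, the pixels being matched by translation.
- The pixel values of $Y_K$ have covariance $\widehat\Sigma_K$. Their means are the values of $\mu$ at the corners.

Let $Y_k'$ be $\lfloor\Lambda^5Y_k\rfloor$ truncated to $[-\Lambda^8,\Lambda^8]$, and put
$$M'=\max_{t\in S}\sum_{k=0}^KY_k'(t),\qquad w'=P(M'>\Lambda^5b).$$
These fields are never generated in full. We use the following description of $M'$ instead.

**Proposition 6.2.** *At cost $\Lambda^{cd/\theta}$, one can either find that $S$ is empty or construct a recursive scheme of size $\nu=3^d\Lambda D$ in which the largest coordinate of the last vector has the law of $M'$.*

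**Algorithm 6.3.**

STEP (1). Draw $U$ and compute the matrices $\widehat\Sigma$. If one is not positive definite, output $0$.

STEP (2). Construct the scheme of Proposition 6.2. If $S$ is empty, output $0$.

STEP (3). Run Algorithm 5.3 with $\eta=1/(\nu\Lambda)$. Output the probability, under the last stored law, that some coordinate exceeds $\Lambda^5b$.

The next result controls the bias.

**Proposition 6.4.** *With probability at least $1-2/\Lambda$, Step (1) succeeds and $|\log(w'/w_N(b))|\le10/\Lambda$.*

*Proof of Theorem 3.1.* By Propositions 5.4, 6.2 and 6.4, with probability at least $1-3/\Lambda$ the output is within a factor $e^{13/\Lambda}$ of $w_N(b)$. Since $\Lambda\ge400/\varepsilon$, it is an $\varepsilon$-estimate. Each step has cost $O(\Lambda^{cd/\theta})$. ∎

### 6.3. Proof of Proposition 6.2

For a window $W$ of stage $k$, let $S_W$ be the set of points of $W\cap V$ that are safe at stages $0,\dots,k$. For each pixel $P$ of stage $k$ that meets $S_W$, set
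$$X_W(P)=\max_{t\in P\cap S_W}\sum_{j\le k}Y'_j(t).$$
Windows with $S_W=\varnothing$ are discarded.

For $k=0$ we have $X_W(P)=Y_0'(P)$. For $k\ge1$, the whole pixel $P$ is safe at stage $k$, and it lies in a single window $W'$ of stage $k-1$. Therefore
$$X_W(P)=Y_k'(P)+\max_{P'}X_{W'}(P'),$$
where $P'$ runs over the pixels of stage $k-1$ inside $P$ that meet $S_{W'}$. The vectors $X_{W'}$ for distinct $W'$ are independent of each other and of $Y_k$. So this recursion has the form (5.1). It uses at most $2^d$ copies when $k<K$, and at most $D$ when $k=K$.

Say that two windows of stage $k<K$ have the same *type* if they lie in the same block and the translation between them matches their intersections with $V$. Their vectors then have the same law, by construction. Along each axis, a window that meets $V$ either lies inside $[0,N]$ or occupies the unique position containing $0$ or $N$. Hence each block has at most $3^d$ types at each stage.

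We keep one vector for each type, which gives at most $3^dKD+1\le\nu$ vectors. Representatives of the types are found by starting from the blocks and repeatedly splitting one window of each type. The pixels that meet $S_W$ are then found from stage $0$ upwards. Both procedures have cost polynomial in $\nu$. At stage $K$ we have $S_W=S$, so the largest coordinate is $M'$. ∎

### 6.4. Bias control: Proof of Proposition 6.4

We need two lemmas of a familiar kind. The first is known (see [9]), and the second uses Gaussian interpolation as in [8].

**Lemma 6.5.** *Let $Z_1,\dots,Z_M$ be jointly Gaussian standard normal variables, and let $m_i\ge0$. Then $\max_i(Z_i+m_i)$ has a density $\varphi\Theta$ with $\Theta$ nondecreasing. Its hazard rate at $y$ is at most $1+|y|$. If all $m_i=0$, then $\Theta\le M$.*

*Proof.* Let $\rho_{ij}$ be the correlations. After discarding redundant variables we may assume that $\rho_{ij}<1$ for $i\ne j$, so that there are no ties. Conditioning on the variable that attains the maximum gives
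$$\Theta(y)=\sum_ie^{m_iy-m_i^2/2}\,P\big(Z_j-\rho_{ij}Z_i\le(1-\rho_{ij})y-m_j+\rho_{ij}m_i\text{ for all }j\ne i\big).$$
Every factor is nondecreasing in $y$. So the hazard rate is at most $\varphi(y)/\Psi(y)\le1+|y|$. ∎

For a nonempty finite set $A$, write $w_A(y)=P(\max_Af>y)$. We claim that
$$w_A(b)\ge e^{-\Lambda^4},\qquad\big|\log w_A(b+x)-\log w_A(b)\big|\le\Lambda^3|x|\quad\text{for }|x|\le1. \tag{6.1}$$
Put $a_t=(b-\mu(t))/\sigma(t)$ and $a=\max_Aa_t$. By (A1), $|a_t|\le\kappa(|b|+\kappa)\le\Lambda^2/100$, which gives the first bound. For the second, let
$$R=\max_{t\in A}\Big(\frac{f(t)-\mu(t)}{\sigma(t)}+a-a_t\Big).$$
Then $w_A(b)=P(R>a)$, and $w_A(b+x)$ lies between $P(R>a+\kappa|x|)$ and $P(R>a-\kappa|x|)$. The hazard bound in Lemma 6.5 now gives (6.1).

Let $h=\Lambda^{-4}$.

**Lemma 6.6.** *Let $A\subset V$ be nonempty. Suppose that the mean and covariance of a Gaussian field $\widetilde f$ differ from those of $f$ by at most $\Lambda^{-19}$ on $A$. Then*
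$$e^{-7/\Lambda}w_A(b)\le P\Big(\max_A\widetilde f>b+h\Big)\le P\Big(\max_A\widetilde f>b-h\Big)\le e^{7/\Lambda}w_A(b).$$

*Proof.* Put $p=\Lambda^9$. For $y\in\mathbb R$ and $x\in\mathbb R^A$, let $F(x)=Z/(1+Z)$, where $Z=\sum_{t\in A}e^{p(x_t-y)}$. Direct differentiation gives
$$\sum_t|\partial_tF|\le pF,\qquad\sum_{s,t}|\partial_s\partial_tF|\le3p^2F.$$
Interpolate linearly between the two means and between the two covariances. Gaussian integration by parts bounds the absolute value of the derivative of $\log EF$ by $(p+\frac32p^2)\Lambda^{-19}\le3/\Lambda$. Also,
$$(1-e^{-\Lambda^5})\,\mathbf 1(\max x>y+h)\le F(x)\le\mathbf 1(\max x>y-h)+e^{\Lambda-\Lambda^5}.$$
Take $y=b\pm2h$ and use (6.1) with $x=\pm3h$. ∎

*Proof of Proposition 6.4.* There are three sources of error.

*Deleted points.* A fixed point of $V$ lies outside $S$ with probability at most $2dK2^{-r}\le\Lambda^{-2}$. Take $f$ independent of $U$, and let $t^*$ be its first maximizer on $V$ in some fixed order. Then
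$$0\le w_V(b)-w_S(b)\le P\big(f(t^*)>b,\ t^*\notin S\mid U\big).$$
The right side has mean at most $\Lambda^{-2}w_V(b)$. By Markov's inequality, $w_S(b)\ge(1-1/\Lambda)w_V(b)$ with probability at least $1-1/\Lambda$. Assume from now on that this holds and that the matrices were estimated successfully.

*The hierarchical field.* Let $\widetilde f=\sum_kY_k$, and fix $s,t\in S$ and $k<K$. If $s$ and $t$ lie in the same window of stage $k$, parts (ii) and (iv) of Lemma 6.1 give
$$|\operatorname{Cov}(Y_k(s),Y_k(t))-\mathcal D_k(s,t)|\le(6d+2\kappa+3)\Lambda^{-22}.$$
Otherwise the covariance is zero, and $|s-t|>2^{k+r}$ because $s$ is safe. Part (iii) then gives the same bound. By (ii), the bound also holds for $Y_K$ and $\mathcal C_K$.

Summing over $k$ and using (i), we find that the covariances of $\widetilde f$ and $f$ differ by at most $\Lambda^{-20}$ on $S$. By (A3), so do the means. Thus Lemma 6.6 applies with $A=S$.

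*Rounding.* Each $Y_k(t)$ has variance at most $2$ and mean at most $\kappa$ in absolute value. There are at most $\Lambda e^\Lambda$ pairs $(k,t)$ with $t\in V$. So, outside an event of probability $e^{-\Lambda^5}$, no truncation occurs and $|\widetilde f-\Lambda^{-5}\sum_kY_k'|\le h$ on $S$.

Lemma 6.6 and (6.1) now give $|\log(w'/w_S(b))|\le8/\Lambda$. Together with the first step, this proves the proposition. ∎

### 6.5. Continuous fields: Proof of Theorem 3.2

We return to the unit cube. Let $\Lambda_0$ be the value of $\Lambda$ when $N=1$. The proof of (6.1) does not involve $N$, so (6.1) holds with $\Lambda_0$ in place of $\Lambda$. Let $\omega(u)^2$ be the supremum of $\operatorname{Var}(f(s)-f(t))$ over $s,t\in T$ with $|s-t|\le u$.

**Lemma 6.7.** *Let $f$ be continuous and let $N=2^n$ with $n\ge1$. If*
$$\sup_{|s-t|\le1/N}|\mu(s)-\mu(t)|+\Lambda_0^3\sum_{k\in\{n,2n,4n,\dots\}}\sqrt k\,\omega(2^{-k})\le\Lambda_0^{-4}, \tag{6.2}$$
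*then $w_N(b)\le w(b)\le e^{2/\Lambda_0}w_N(b)$.*

*Proof.* Let $t_k$ be $t$ rounded down to the grid $T_{2^k}$. As $t$ varies, there are at most $e^{2dk}$ pairs $(t_k,t_{2k})$. The probability that, for some $k$, the increment of $f-\mu$ over one of these pairs exceeds $\Lambda_0^3\sqrt k\,\omega(2^{-k})$ is at most
$$\sum_{k\ge1}e^{2dk-\Lambda_0^6k/2}\le e^{-\Lambda_0^5}.$$
Summing the increments along $k=n,2n,4n,\dots$ gives $w(b)\le w_N(b-\Lambda_0^{-4})+e^{-\Lambda_0^5}$. Now apply (6.1). ∎

Under (A4), the sum in (6.2) is at most $C(H,v)n^{-v/2}$. By (A3), the first term is at most $\kappa2^{-n\theta}$. So (6.2) holds with $n$ polynomial in $\Lambda_0$. Theorem 3.1, run with accuracy $\varepsilon/2$, then gives an $\varepsilon$-estimate of $w(b)$ at a cost polynomial in $b$ and $1/\varepsilon$. By Borell–TIS and (A1), $|\log w(b)|$ is of order $b^2$. This proves Theorem 3.2. ∎

## 7. Fine tuning: Homogeneous and isotropic fields

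We first record when (B2) holds.

**Proposition 7.1.** *Under (B1), if $d\ge2$ and $f$ is isotropic, then (B2) holds with $\theta=1/2$ and $\kappa=6d^{1/4}$. If $d=1$, it holds with $\theta=1$ and $\kappa=2$ whenever $\gamma(t)$ is nondecreasing and $\gamma(t)/t^2$ is nonincreasing for $t>0$.*

*Proof.* Let $d\ge2$ and $a>0$. The function $e^{-a\gamma}$ is a continuous isotropic correlation function. By restriction to a plane, it is a mixture of the Bessel functions $J_0(x\|t\|)$, $x\ge0$. Since $|J_0(x)|$ and $|J_0'(x)|$ are at most $x^{-1/2}$, for $0<x<y$ we have
$$|J_0(x)-J_0(y)|\le x^{-1/2}\min(2,y-x)\le\sqrt{2(y-x)/x}.$$
It follows that
$$|e^{-a\gamma(s)}-e^{-a\gamma(t)}|\le2d^{1/4}(|s-t|/|t|)^{1/2}$$
when $|s-t|\le|t|/2$. In the other case this bound is trivial. Unless $\gamma(s)=\gamma(t)=0$, take $a=1/\max(\gamma(s),\gamma(t))$ and use $|e^{-x}-e^{-y}|\ge|x-y|/e$ on $[0,1]$.

For $d=1$ and $0\le x<y$, we have $\gamma(y)-\gamma(x)\le(1-x^2/y^2)\gamma(y)\le2\gamma(y)(y-x)/y$. ∎

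Next we show that, for any standardized Gaussian vector, a very high level can be exchanged for a moderate one.

The *variogram* of a centered Gaussian vector $W\in\mathbb R^M$ is the matrix $g_{ij}=\frac12\operatorname{Var}(W_i-W_j)$. Define
$$\mathcal W(g)=E\max_i\exp\big(W_i-\tfrac12\operatorname{Var}W_i\big)\ge1.$$
This is the extremal coefficient of the Hüsler–Reiss law [12]. It depends only on $g$, as the proof of Lemma 7.3 also shows. For a centered Gaussian vector $X$ with unit variances and variogram $\gamma$, put
$$\mathcal R(\gamma,b)=P\big(\max_iX_i>b\big)/\Psi(b).$$
Asymptotic relations between Gaussian tails and Laplace transforms go back to [17]. We need one that is uniform over all covariances.

**Proposition 7.2.** *Let $\lambda\ge100(1+\log M)$ and $b_0=\lambda^6$.*

*(i) For $b\ge b_0$, $|\log\mathcal R(\gamma,b)-\log\mathcal W(b^2\gamma)|\le2/\lambda$.*

*(ii) For every variogram $g$, the entrywise exponential $\exp(-g/b_0^2)$ is a correlation matrix. With $\widetilde\gamma=1-\exp(-g/b_0^2)$,*
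$$|\log\mathcal W(g)-\log\mathcal R(\widetilde\gamma,b_0)|\le3/\lambda.$$

*Proof of Theorem 3.3.* Since $\gamma\le2$, conditions (B1) and (B2) imply (A1)–(A3) with constant $2\kappa$. Put $M=\#T_N$ and $\lambda=100(1+\log M)/\varepsilon$. For $b\le b_0$, part (i) follows from Theorem 3.1.

For $b>b_0$, let $\widetilde f$ be the centered homogeneous field with correlation function $\exp(-b^2\gamma/b_0^2)$. By Proposition 7.2, $w_N(b)$ is within a factor $e^{5/\lambda}$ of
$$\frac{\Psi(b)}{\Psi(b_0)}\,P\Big(\max_{T_N}\widetilde f>b_0\Big).$$
Concavity of $1-e^{-x}$ gives $e^{-x}-e^{-y}\le(y-x)/y$ for $0\le x<y$. Hence (B2) implies
$$|e^{-a\gamma(s)}-e^{-a\gamma(t)}|\le\kappa(|s-t|/|t|)^\theta\qquad\text{for all }a>0. \tag{7.1}$$
So $\widetilde f$ satisfies (A1)–(A3) with constants independent of $b$. Apply Theorem 3.1 to it at level $b_0$, with accuracy $\varepsilon/2$. This proves (i).

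For (ii), we have $\omega(2^{-k})\le\sqrt{2H}\,2^{-k\beta/2}$. When $n\ge4/\beta$, the sum in (6.2) is therefore at most $C\sqrt{H/\beta}\,2^{-n\beta/4}$. Thus (6.2) holds with $n=O(\beta^{-1}\log(H\Lambda_0/\beta))$. Now combine Lemma 6.7 with (i). ∎

### 7.1. Lowering the level: Proof of Proposition 7.2

**Lemma 7.3.** *Let $g$ and $g'$ be variograms such that $|g_{ij}-g'_{ij}|\le\lambda^{-3}$ whenever $\min(g_{ij},g'_{ij})<\lambda$. Then $|\log\mathcal W(g)-\log\mathcal W(g')|\le1/\lambda$.*

*Proof.* For $p\ge1$, put $F(x)=(\sum_ie^{px_i})^{1/p}$ and $\pi_i=e^{px_i}/F^p$. Then
$$\partial_iF=F\pi_i,\qquad\partial_i\partial_jF=F\big(p\,\delta_{ij}\pi_i-(p-1)\pi_i\pi_j\big).$$
Let $\Sigma(u)$, $0\le u\le1$, interpolate linearly between the two covariance matrices. Its variogram is $g(u)=(1-u)g+ug'$. Let $X$ be Gaussian with covariance $\Sigma(u)$ and means $-\Sigma_{ii}(u)/2$. Gaussian integration by parts gives
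$$\frac d{du}EF(X)=\frac{p-1}2\sum_{i,j}(g'_{ij}-g_{ij})\,E[F\pi_i\pi_j].$$
If $g=g'$ this vanishes, and letting $p\to\infty$ shows that $\mathcal W$ depends only on $g$.

The pairs with $\min(g_{ij},g'_{ij})<\lambda$ change $\log EF$ by at most $p\lambda^{-3}/2$ in total. For the other pairs, use
$$E[F\pi_i\pi_j]\le E\big[F(\pi_i\pi_j)^{1/(2p)}\big]=Ee^{(X_i+X_j)/2}=e^{-g_{ij}(u)/4}. \tag{7.2}$$
For such a pair, $\int_0^1|g'_{ij}-g_{ij}|e^{-g_{ij}(u)/4}\,du\le4e^{-\lambda/4}$. Also $EF\ge1$, and $\max_ie^{x_i}\le F\le M^{1/p}\max_ie^{x_i}$. Therefore
$$|\log\mathcal W(g)-\log\mathcal W(g')|\le\frac{\log M}p+\frac p{2\lambda^3}+2pM^2e^{-\lambda/4}.$$
With $p=\lambda^2$, the right side is at most $1/\lambda$. ∎

*Proof of Proposition 7.2.* By Lemma 6.5, $\max_iX_i$ has density $\varphi\Theta$, with $\Theta$ nondecreasing and at most $M$. So, for a standard normal $Z$ and $a>0$,
$$\mathcal W(a^2\gamma)=E\,\Theta(a+Z),\qquad\mathcal R(\gamma,b)=E[\Theta(Z)\mid Z>b].$$
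We have $\Psi(b+\lambda)\le e^{-\lambda^2/2}\Psi(b)$ and $Me^{-\lambda^2/2}\le e^{-\lambda}$. Monotonicity of $\Theta$ then gives
$$\mathcal R(\gamma,b)\ge\Theta(b)\ge\mathcal W((b-\lambda)^2\gamma)-e^{-\lambda}$$
and
$$\mathcal R(\gamma,b)\le\Theta(b+\lambda)+e^{-\lambda}\le\frac{\mathcal W((b+2\lambda)^2\gamma)}{\Phi(\lambda)}+e^{-\lambda}.$$
For $b\ge\lambda^6$, the variograms $(b-\lambda)^2\gamma$ and $(b+2\lambda)^2\gamma$ are within a factor $1+5\lambda^{-5}$ of $b^2\gamma$. Lemma 7.3 applies to each, and (i) follows.

For (ii), $\exp(-g_{ij}/b_0^2)=E\cos((W_i-W_j)/b_0)$ is nonnegative definite. Put $g'=b_0^2\widetilde\gamma\le g$. If $g'_{ij}<\lambda$, then $g_{ij}-g'_{ij}\le\lambda^2/b_0^2\le\lambda^{-3}$. Now combine Lemma 7.3 with (i). ∎

### 7.2. Lower bounds: Proof of Theorem 3.4

Constants in this subsection may depend on $d$ and $\beta$, and $b$ is large.

In both parts we construct a reference field and a random alternative with two properties. The exceedance probability of the alternative is always at most $1-2^{-d-1}$ times that of the reference. At each fixed lag, the two covariances differ with probability at most $p$.

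Run the algorithm on both fields with the same random numbers. With probability at least $1/2$ both outputs are accurate, and then they differ. This can happen only if the run on the reference field evaluates a lag at which the covariances differ. That run therefore makes at least $1/(2p)$ evaluations in expectation.

Let $\rho$ be Wendland's $C^2$ correlation function. It is isotropic and nonnegative, it vanishes for $\|t\|\ge1$, and its Fourier transform is at least a positive multiple of $(1+\|x\|)^{-d-3}$ [20, Theorem 10.35]. In particular, $1-\rho(t)\le C\min(1,|t|^2)$.

We also use the following bound. Let $\zeta$ be centered and homogeneous with variance $v$, and suppose that $\operatorname{Var}(\zeta(s)-\zeta(t))\le CvR^2|s-t|^2$ with $R\ge1$. Then
$$E\sup_T\zeta\le\sqrt{2vd\log R}+C'\sqrt v. \tag{7.3}$$
To prove it, cover $T$ by $\lceil R\rceil^d$ cubes. The supremum on each has mean at most $C\sqrt v$, by Dudley's bound, and is sub-Gaussian with variance proxy $v$.

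*Proof of (i).* We hide a transfer of variance between two adjacent scales. Let $J=\lfloor c_1(\log b)^{1/5}\rfloor$, with $c_1$ small, and let $R=\lfloor b^{1/(2J)}\rfloor$. Put
$$f=sZ+\xi/b,\qquad\xi=\sum_{i=1}^J\xi_i,\qquad s^2=1-J/b^2.$$
Here $Z$ is standard normal and all terms are independent. In the reference field, $\xi_i$ has covariance $\rho(R^it)$.

Fix a smooth radial function $\chi$ equal to $1$ for $\|t\|\le1$ and to $0$ for $\|t\|\ge2$. Its Fourier transform decays rapidly, so $\rho\pm\eta\chi$ are nonnegative definite for some fixed $\eta\in(0,1/2]$.

For the alternative, choose $j$ uniformly from $\{1,\dots,J-1\}$. Give $\xi_j$ the covariance $(\rho+\eta\chi)(R^jt)$, and give $\xi_{j+1}$ the covariance $(\rho-\eta\chi)(R^{j+1}t)$. The covariance of $f$ changes only where $R^{-j-1}<\|t\|<2R^{-j}$, so we may take $p=2/(J-1)$.

All these fields are isotropic. Since $R^{2J}\le b$, they satisfy $\gamma(t)\le CJb^{-1}\min(1,|t|^2)\le|t|^\beta$.

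Write $\xi^*=\sup_T\xi$ and $m=\sqrt{2d\log R}$. For the reference field we choose a point greedily. Put $t_0=0$, and let $t_i$ maximize $\xi_i$ over
$$t_{i-1}+R^{-i}\{0,\dots,\lfloor R/\log R\rfloor-1\}^d.$$
The values being compared are independent standard normal variables, so $E\xi_i(t_i)\ge m-C$. Also $|t_J-t_i|\le2R^{-i}/\log R$. Dudley's bound for the modulus of continuity gives
$$E|\xi_i(t_J)-\xi_i(t_i)|\le C\sqrt{J\log R}/\log R\le C.$$
Hence, for the reference field,
$$E\xi^*\ge Jm-CJ. \tag{7.4}$$

For the alternative, let $\xi'=\sum_{i\le j}\xi_i$ and $\xi''=\xi-\xi'$. Define $x\in(0,1)$ by $x^2(1+\eta/j)=1-\eta/(J-j)$. Apply (7.3) to the two terms of $\xi=(1-x)\xi'+(x\xi'+\xi'')$, with $R^j$ and $R^J$ in place of $R$. This gives
$$
E\xi^*\le m\Big(\sqrt{j(j+\eta)}+\sqrt{(J-j)(J-j-\eta)}\Big)+CJ\le Jm-\frac{\eta^2m}{8J}+CJ. \tag{7.5}
$$

Finally, $w(b)=E\,\Psi(y-\xi^*/(sb))$ with $y=b/s$. We have $\Psi(y-z)\le\Psi(y)e^{z\varphi(y)/\Psi(y)}$ for all real $z$, and $\Psi(y-z)\ge\Psi(y)e^{zy-z^2/2}$ for $z\ge0$. Moreover $y\le\varphi(y)/\Psi(y)\le y+1/y$, and $\xi^*$ is sub-Gaussian with variance proxy $J$. It follows that $\log(w(b)/\Psi(y))$ is at least $E\xi^*-CJ$ for the reference field and at most $E\xi^*+CJ$ for the alternative.

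By (7.4) and (7.5), the first of these logarithms exceeds the second by at least $\eta^2m/(8J)-CJ$. Since $m^2\ge J^4/(2c_1^5)$, this exceeds $1$ when $c_1$ is small enough. ∎

*Proof of (ii).* We hide a period. Put $a=(\log b)/b$ and $\ell=(C_1a^2)^{1/\beta}$. Let $v$ be uniform on $[1/4,1/2]^d$. The reference field and the alternative are given by
$$\gamma_0(t)=a^2\big(1-\rho(t/\ell)\big),\qquad\gamma_v(t)=a^2\Big(1-\sum_{j\in\mathbb Z}\rho\big((t-jv)/\ell\big)\Big).$$
Periodization preserves nonnegative definiteness, so both define fields. For a suitable $C_1$ we have $\gamma_v(t)\le\gamma_0(t)\le|t|^\beta$.

The two functions differ at $t$ only if $|t-jv|<\ell$ for some $j\ne0$, and this forces $|t|\le|j|\le8|t|$. For a given $j$, the probability is at most $(8\ell/|j|)^d$. Summing over $j$, we may take $p=16(8\ell)^d$.

Fix an even $n\ge8$ with $(1-1/n)^d>1-2^{-d-1}$. On a cube of side $1/n$ all the fields have the same law. Let $w_*\ge\Psi(b)$ be the exceedance probability for such a cube.

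The alternative has period $v$, so it takes all its values on $T$ within $T\setminus[1/2,1]^d$. Its exceedance probability is therefore at most $(1-2^{-d})n^dw_*$.

On the other hand, $T$ contains $(n-1)^d$ cubes of side $1/n$ at mutual distances greater than $\ell$. For the reference field, let $s$ and $t$ range over two of them. Then $f(s)+f(t)$ has variance $4-2a^2$. By (7.3), applied to the nonconstant part of $f$, its expected supremum is at most $Ca\sqrt{\log b}$. So, by Borell–TIS, the probability that both cubes contain an exceedance is at most
$$\exp\Big(-\frac{b^2}2-\frac{(\log b)^2}4+C(\log b)^{3/2}\Big)=o(\Psi(b)).$$
By Bonferroni's inequality, the reference field has exceedance probability at least $(1-o(1))(n-1)^dw_*$. The choice of $n$ gives the required gap. ∎

## 8. Examples

**Example 8.1 (The Gaussian free field).** Let $M_n$ be the maximum of the discrete free field on $\{0,\dots,n\}^2$ with zero boundary values. Its covariance is the Green function $G$ of simple random walk killed at the boundary. *For every $y$, the probability $P(M_n>y)$ can be estimated with additive error $\varepsilon$ using a number of operations and evaluations of $G$ that is polynomial in $\log n$ and $1/\varepsilon$.*

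We may assume that $n$ is large and $\varepsilon\ge n^{-1/2}$, since otherwise direct simulation has the stated cost. We may also assume that $|y|\le C\log n$, since otherwise the probability is within $\varepsilon$ of $0$ or $1$.

By [15, Proposition 4.6.2 and Theorem 4.4.4],
$$G(s,t)=E_s\,a(S_\tau-t)-a(s-t),\qquad a(x)=\tfrac2\pi\log\|x\|+\text{const}+O(\|x\|^{-2}),$$
where $S_\tau$ is the exit point of the walk and $a$ is the potential kernel. In the interior, $1\le G(t,t)\le\frac2\pi\log n+C$.

We have $EM_n=2\sqrt{2/\pi}\log n+O(\log\log n)$ by [7]. By [11], $P(M_n\le EM_n-x)\le C\exp(-c'e^{c'x})$ for $0\le x\le(\log n)^{2/3}$ and some $c'>0$. So, for a suitable $C_1$, the maximum exceeds $2\sqrt{2/\pi}\log n-C_1\log\log n$ with probability at least $1-1/n$.

A single site exceeds that level with probability at most $n^{-2}(\log n)^C$. Put $\delta=\varepsilon(\log n)^{-C_2}$ with $C_2$ large. Deleting the sites within distance $\delta n$ of the boundary then changes the maximum with probability at most $\varepsilon/2$.

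Between neighboring sites near $x$, the function $a$ changes by at most $C/(1+|x|)$. Hence, at distance at least $\delta n/2$ from the boundary, $G(s,t)+a(s-t)$ is Lipschitz in $t$ with constant $C/(\delta n)$. By symmetry the same holds in $s$. Also,
$$|a(s-t)-a(s'-t)|\le C|s-s'|/|s-t|\qquad\text{when }|s-s'|\le|s-t|/2.$$
Divide the field by $C\sqrt{\log n}$ and rescale the inner box to $T$. Then (A1)–(A3) hold with $\theta=1$ and $\kappa=C(\log n)/\delta$, condition (A2) being trivial when $|s-s'|>|s-t|/2$. Theorem 3.1 gives the claim.

**Example 8.2 (Pickands' constants).** For $\alpha\in(0,2]$, let $W$ be the centered Gaussian process with $W(0)=0$ and variogram $|s-t|^\alpha$. Put $X(t)=W(t)-|t|^\alpha$ and $\mathcal W[A]=E\sup_Ae^X$. Pickands' constant is
$$H_\alpha=\lim_{u\to\infty}\mathcal W[0,u]/u=\inf_{u>0}\mathcal W[0,u]/u,$$
where the second equality follows from subadditivity. Dieker and Yakir [10] estimate it by simulating $X$ on a grid. *An $\varepsilon$-estimate of $H_\alpha$ can be computed at cost $O((\alpha\varepsilon)^{-c})$.*

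Let $a=(C_0/(\alpha\varepsilon))^8$ with $C_0$ large, and put $R=a^{1/\alpha}$ and $u=R/\varepsilon$. Let $A$ be the uniform grid on $[0,u]$ with $M=\lceil uR\rceil+1$ points. Then $\log M=O(\alpha^{-1}\log a)$. The variogram satisfies (B2), by the argument for $d=1$ in Proposition 7.1. So Proposition 7.2(ii), inequality (7.1) and Theorem 3.1 give an estimate of $\mathcal W[A]$ at the stated cost. It remains to show that $H_\alpha=(1+O(\varepsilon))\mathcal W[A]/u$.

For the upper bound, put $O_t=\sup_{0\le s\le1/R}(X(t+s)-X(t))$. Then
$$\sup_{[0,u]}e^X\le e^\varepsilon\max_Ae^X+\sum_{t\in A}e^{X(t)+O_t}\mathbf 1(O_t>\varepsilon).$$
Under the measure with density $e^{X(t)}$, the process $X(t+\cdot)-X(t)$ has the original law of $X$. So the sum has mean $M\,E[e^{O_0};O_0>\varepsilon]$.

Scaling and Dudley's bound give $E\sup_{[0,1/R]}W\le C(a\alpha)^{-1/2}\le\varepsilon/2$. By Borell–TIS, $P(O_0>x)\le e^{-ax^2/16}$ for $x\ge\varepsilon$. The mean of the sum is therefore at most $CMe^{-a\varepsilon^2/32}\le\varepsilon$. Thus $H_\alpha\le(e^\varepsilon+\varepsilon)\mathcal W[A]/u$.

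For the lower bound, let $y_j$ be the maximum of $e^X$ over $A+j(u+R)$. Each $y_j$ has mean $\mathcal W[A]$. The last identity in (7.2) gives
$$\sum_{k\ge1}E\min(y_j,y_{j+k})\le M^2\sum_{k\ge1}e^{-ak^\alpha/4}\le2M^2e^{-a/4}\le\varepsilon,$$
where we used $k^\alpha\ge1+\alpha\log k$. Since $\max_jy_j\ge\sum_jy_j-\sum_{i<j}\min(y_i,y_j)$, we obtain
$$H_\alpha\ge\frac{\mathcal W[A]-\varepsilon}{u+R}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\mathcal W[A]}u.$$
Replacing $\varepsilon$ by a small multiple of itself completes the proof.
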